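# Minimum-Volume Nonnegative Tucker Decomposition: Asymptotic Identifiability Without Sparsity or Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Known identifiability guarantees for nonnegative Tucker decomposition require sparse factor matrices or a specially structured core. This paper shows that, for tensors of order $N\ge3$, neither is needed as the core grows. Suppose the core's dimensions are of order $K$. For all but a vanishing fraction of nonnegative cores, and for *all* nonnegative factor matrices of full column rank, the decomposition of minimum volume recovers the core and the factors with mean total variation error $O(K^{5/2-N})$. No method achieves a better rate, even if all factors but one are known. The Bayesian posterior under a flat prior on the core concentrates at the same rate. The proof combines a global transport inequality with a local argument in which the smallest entries of a dense core act as latent anchors.

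## 1. Introduction

The nonnegative Tucker decomposition describes multiway data by latent classes in each mode and a core tensor of interactions among them. The classes can be interpreted only to the extent that the data determine them. In general they are not determined, because a change of basis in a factor matrix can be undone in the core.

One line of work removes this ambiguity through the factors. It assumes that they are separable or sufficiently scattered, or that the unfoldings have unique nonnegative factorizations (Zhou et al., 2015; Sun & Huang, 2023; Agterberg & Zhang, 2025; Saha et al., 2025). These conditions force zeros in the factors. The recent gains of Wang & Yuan (2026) for the nonnegative canonical polyadic (CP) decomposition also come from supports.

A second line restricts the core. Kiers et al. (1997) prescribe zeros in it. Hood & Schein (2026) give it a CP decomposition with *latent anchors*, and prove generic uniqueness when the CP rank $R$ satisfies $2R\le\sum_nK_n-N+1$. Their aim is a model that is as identifiable as CP, as expressive as Tucker, and compatible with dense factors. Their core, however, has $O(K^2)$ free parameters out of order $K^N$. Their experiments draw the true core uniformly from the simplex, and no theorem above covers such a core when the factors are dense.

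This paper shows that a typical core already identifies the decomposition, up to an error that vanishes with $K$, and it determines that error up to a constant. The factors may be dense, arbitrarily ill-conditioned, and chosen after seeing the core. It suffices to select the decomposition of minimum volume.

Volume minimization comes from nonnegative matrix factorization (NMF), and our normalization extends that of Fu et al. (2018). For independent uniform samples from a simplex it is maximum likelihood (Najafi et al., 2021). Anderson et al. (2013) connect that problem to independent component analysis through exponential variables and third moments. Plumbley (2002) uses mass near zero to identify nonnegative sources. We use all of these ideas, but the results themselves do not apply. The columns of an unfolding are mixed by the other unknown factors, so they are dependent and can lie deep inside the simplex. Tensor independent component analysis (Virta et al., 2017) assumes many independent tensors, and here there is only one.

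## 2. Model and Main Result

**Notation.** Fix $N\ge3$ and $\kappa\ge1$. Cores have size $K_1\times\cdots\times K_N$ with $K\le K_n\le\kappa K$, and $K$ is large. Put $M=\prod_nK_n$, $M_n=M/K_n$ and $\ell=\log K$. Positive constants $c,C$ depend only on $N$ and $\kappa$, and $\tilde O$ hides powers of $\ell$. *With high probability* (w.h.p.) means with probability at least $1-e^{-c\ell^2}$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_3$ are entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. We write $x_\pm=\max(\pm x,0)$, and $\mathbf 1$ for an array of ones. The product $\times_n$ applies a matrix, or the inner product with a vector, to every mode-$n$ fiber. For $U=(U_1,\dots,U_N)$ we set $U\mathcal G=\mathcal G\times_1U_1\cdots\times_NU_N$ and identify $U$ with $\bigotimes_nU_n$.

**Tucker decomposition.** A *decomposition* $\theta=(\mathcal G,A^{(1)},\dots,A^{(N)})$ consists of a nonnegative core and nonnegative factors $A^{(n)}\in\mathbb R^{I_n\times K_n}$ of full column rank. It represents
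$$[\![\theta]\!]=\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}.$$
We consider tensors of total mass one. A decomposition is *normalized* if every factor column sums to one, in which case $\mathcal G$ lies in the simplex $\Delta^{M-1}$. We compare decompositions by normalizing them and minimizing over permutation matrices:
$$d(\theta,\tilde\theta)=\min_{\Pi}\Big\{\|\mathcal G-\Pi\tilde{\mathcal G}\|_1+\sum_n\frac1{K_n}\|A^{(n)}-\tilde A^{(n)}\Pi_n^\top\|_1\Big\}.$$

**Minimum volume.** Define
$$\operatorname{vol}(\theta)=\|\mathcal G\|_1\prod_n\det\big(A^{(n)\top}A^{(n)}\big)^{1/(2K_n)}.\tag{1}$$
We minimize (1) over all decompositions of a given tensor, leaving the column scalings free. By the AM–GM inequality, the core of a minimizer is *balanced*: within each mode, its slices have equal sums.

If the unfoldings of $\mathcal G$ have full row rank, every other decomposition of $[\![\theta]\!]$ has core $U\mathcal G$ and factors $A^{(n)}U_n^{-1}$. Call $U$ a *competitor* if
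$$\prod_n|\det U_n|^{1/K_n}=1,\qquad U\mathcal G\text{ is nonnegative and balanced},\qquad\|U\mathcal G\|_1\le\|\mathcal G\|_1.$$
Up to scale, every minimizer comes from a competitor. This definition does not involve the factors.

**Typical cores.** In the next two lemmas $\mathcal G$ has independent standard exponential entries, so that $\mathcal G/\|\mathcal G\|_1$ is uniform on $\Delta^{M-1}$. Let $\mathcal B=\mathcal G-\mathbf 1$. The first lemma excludes distant competitors.

**Lemma 2.1.** *W.h.p., every competitor satisfies $\|U_n-I\|_F=\tilde O(K^{(3-N)/2})$ for all $n$, after permuting the rows of each $U_n$ and multiplying the $U_n$ by scalars with product one.*

The second lemma concerns nearby competitors. For a tuple $E$ of $K_n\times K_n$ matrices with rows $E_{n,a}$, put
$$|E|=\sum_n\frac1{K_n}\sum_a\|E_{n,a}\|,\qquad t_n(E)=\frac{\operatorname{tr}E_n}{K_n},\qquad Y_z(E)=\sum_n\langle E_{n,z_n},g_{n,z}\rangle.$$
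Here $z$ indexes a core entry, and $g_{n,z}$ is the mode-$n$ fiber of $\mathcal B$ through $z$ with its entry at $z$ replaced by $-1$. Thus $Y_z(E)$ is the first-order change in $\mathcal B_z$ under the matrices $I+E_n$ when $\mathcal G_z=0$.

**Lemma 2.2.** *There are constants $c_1,C_1$ with the following property. Let $C_1K^{2-N}\le\tau\le K^{-1/2}$, $p=1-e^{-\tau}$ and $T=\{z:\mathcal G_z\le\tau\}$. W.h.p., every $E$ with $t_1(E)=\dots=t_N(E)$ satisfies*
$$\frac1{pM}\sum_{z\in T}Y_z(E)_-\ \ge\ c_1|E|+\frac12\sum_nt_n(E).$$

In words, a change of basis that does not increase the volume pushes the smallest entries of the core toward negative values. Order $K^2$ of these entries suffice, and they serve as anchors. The two lemmas lead to the main result.

**Theorem 2.3.** *There is a set $\mathscr C\subset\Delta^{M-1}$, containing at least a fraction $1-e^{-c\log^2K}$ of the simplex by volume, such that the following holds for every normalized decomposition $\theta$ with core in $\mathscr C$.*

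*(i) The tensor $[\![\theta]\!]$ has a decomposition of minimum volume, and every such decomposition $\hat\theta$ satisfies*
$$d(\theta,\hat\theta)\le CK^{5/2-N}.$$

*(ii) Every normalized decomposition $\tilde\theta$ of $[\![\theta]\!]$ with core in $\mathscr C$ satisfies $d(\theta,\tilde\theta)\le2CK^{5/2-N}$.*

All proofs are in Appendix A. In part (i), the core of $\hat\theta$ is not assumed to be typical.

**Remark 1.** The theorem fails for matrices. When $N=2$ and $K_1=K_2$, absorbing the whole core into one factor leaves an identity core, and Hadamard's inequality shows that this minimizes (1).

## 3. Statistical Results

We first apply Theorem 2.3 to Bayesian Tucker models and then show that its rate is optimal.

### 3.1. Posterior Concentration

In a Poisson Tucker model, unlimited data reveal the rate tensor $[\![\theta]\!]$ and nothing more. The next result bounds the uncertainty that remains.

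**Corollary 3.1.** *Take any prior on normalized decompositions under which the core is marginally uniform on $\Delta^{M-1}$. Draw $\theta$ from the prior and $\tilde\theta$ from the posterior given $[\![\theta]\!]$. Then $d(\theta,\tilde\theta)=O(K^{5/2-N})$ w.h.p.*

Indeed, $\tilde\theta$ has the same marginal law as $\theta$. Both cores therefore lie in $\mathscr C$ w.h.p., and Theorem 2.3(ii) applies.

### 3.2. Optimality of the Rate

**Theorem 3.2.** *Let $I_n=K_n$ and let the core be uniform on $\Delta^{M-1}$. For every estimator $\hat\theta$ based on $[\![\theta]\!]$, there are fixed, strictly positive, normalized factors for which $d(\theta,\hat\theta)\ge cK^{5/2-N}$ with probability at least $1/2$. This holds even if $A^{(2)},\dots,A^{(N)}$ are known.*

The irreducible ambiguity of a typical nonnegative Tucker decomposition is therefore of order $K^{-1/2}$ for three-way data and $K^{-3/2}$ for four-way data.

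## 4. Conclusion

From order three onward, nonnegative Tucker decomposition is asymptotically identifiable on nearly all of its parameter space, and volume minimization attains the optimal rate. The guarantee is approximate, as Theorem 3.2 shows it must be, so it complements exact uniqueness results for structured cores. It concerns noiseless tensors and the uniform measure on cores, and its constants are not explicit. We do not give an efficient algorithm for minimizing (1). Finding one, and determining the rate under other priors on the core, remain open.

## Software and Data

The results are theoretical and use no software or data.

## References

Agterberg, J. and Zhang, A. R. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. *Journal of the American Statistical Association*, 120(550), 2025.

Anderson, J., Goyal, N., and Rademacher, L. Efficient learning of simplices. *Conference on Learning Theory*, 2013.

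Fu, X., Huang, K., and Sidiropoulos, N. D. On identifiability of nonnegative matrix factorization. *IEEE Signal Processing Letters*, 25(3), 2018.

Gelbrich, M. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147, 1990.

Hood, J. and Schein, A. Separable nonnegative CANDELINC: A latent anchor approach to identifiable nonnegative Tucker decomposition. Preprint, 2026.

Kiers, H. A. L., ten Berge, J. M. F., and Rocci, R. Uniqueness of three-mode factor models with sparse cores: The $3\times3\times3$ case. *Psychometrika*, 62(3), 1997.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Najafi, A., Ilchi, S., Saberi, A. H., Motahari, S. A., Khalaj, B. H., and Rabiee, H. R. On statistical learning of simplices: Unmixing problem revisited. *The Annals of Statistics*, 49(3), 2021.

Plumbley, M. Conditions for nonnegative independent component analysis. *IEEE Signal Processing Letters*, 9(6), 2002.

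Saha, S., Barbarino, G., and Gillis, N. Identifiability of nonnegative Tucker decompositions, Part I: Theory. arXiv:2505.12713, 2025.

Sun, Y. and Huang, K. Volume-regularized nonnegative Tucker decomposition with identifiability guarantees. *ICASSP*, 2023.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6(3), 1996.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Virta, J., Li, B., Nordhausen, K., and Oja, H. Independent component analysis for tensor-valued data. *Journal of Multivariate Analysis*, 162, 2017.

Wang, H. and Yuan, M. Identifiability of nonnegative tensor decompositions via positive scattering. arXiv:2609.11606, 2026.

Zhou, G., Cichocki, A., Zhao, Q., and Xie, S. Efficient nonnegative Tucker decompositions: Algorithms and uniqueness. *IEEE Transactions on Image Processing*, 24(12), 2015.

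## A. Proofs

Let $P$ be the product standard exponential law in the appropriate dimension, and let $\xi+\mathbf 1\sim P$. For a unit vector $v$, the variable $\langle v,\xi\rangle$ is log-concave with variance one. It therefore has density at most $1$ and uniformly exponential tails. In particular,
$$\mathbb E|\langle v,\xi\rangle-s|\ge\max(|s|,1/4)\quad\text{for all }s.\tag{2}$$
We write $W_1,W_2$ for Wasserstein distances. The symbol $\Lambda$ denotes a bound of the form $\tilde O(K^{(3-N)/2})$, which may increase from line to line. Gaussian concentration, nets, and the scalar and matrix Bernstein inequalities are used as in Vershynin (2018).

A standard exponential variable has the law of $\|g\|^2/2$ for a standard Gaussian $g\in\mathbb R^2$, and
$$g\mapsto\min(\|g\|^2/2,\ell^2)\quad\text{is }2\ell\text{-Lipschitz}.\tag{3}$$
W.h.p. $\max_z\mathcal G_z\le\ell^2$, and truncation at $\ell^2$ has a negligible effect on means. Hence, for $t\ge\ell^2$:

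> **(C)** Any $e^t$ fixed $1$-Lipschitz functions of $\mathcal B$ are w.h.p. all within $C\ell\sqrt t$ of their means.

A tensor has *slice rank* at most $r$ if it is a sum of $r$ terms, each the outer product of a vector in one mode with a tensor in the other modes. For matrices this is the usual rank.

**Lemma A.1.** *W.h.p., the following hold for all $m\ne n$ and all unit vectors $u,v,v_1,\dots,v_N$.*

*(a) $|\langle\mathcal B,v_1\otimes\dots\otimes v_N\rangle|=\tilde O(\sqrt K)$ and $\|\mathcal B\times_mu\times_nv\|_F=\tilde O(K^{N/2-1})$.*

*(b) The empirical law of the entries of $\mathcal B\times_nv$ is within $\tilde O(K^{-1/2})$ of the law of $\langle v,\xi\rangle$ in $W_1$. Also $\|\mathcal B\times_nv\|_3^3\le CM_n$, and every slice of $\mathcal B\times_nv$ has $1$-norm at most $CK^{N-2}$.*

*(c) $\|\mathcal B\times_nv-\mathcal Z\|_1\ge cM_n$ for every $\mathcal Z$ of slice rank at most $K/\ell^2$.*

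*(d) The orthogonal projection of $\mathcal G$ onto any tensor product of subspaces of dimensions at least $K/\ell^3$ has Frobenius norm at least $1$.*

*(e) $\|\sum_n\mathcal B\times_nE_n\|_F^2\ge\frac12\sum_nM_n\|E_n\|_F^2$ for all matrices $E_n$ with zero diagonal.*

*Proof.* Unit vectors and subspaces have nets of polynomially small mesh, of sizes $e^{CK\ell}$ and $e^{CK^2\ell}$ respectively. Apply (C) on these nets. The two quantities in (a) have means $O(1)$ and $O(K^{N/2-1})$. In (b), the functions $\sqrt{M_n}\,W_1$ and $\|\mathcal B\times_nv\|_3$ are $1$-Lipschitz, with means $O(1)$ and $O(M_n^{1/3})$. In all these cases the deviation is $\tilde O(\sqrt K)$. In (d) the mean is at least $\sqrt M/\ell^C$ and the deviation is $\tilde O(K)$. The slice bound in (b) follows from Bernstein's inequality on a $\frac12$-net, since $K^{N-2}\ge K$.

For (c), fix $v$ and $\mathcal Z$. The entries of the difference are independent, and each exceeds $1/4$ in absolute value with probability at least $1/2$. So the norm is at least $M_n/16$ outside probability $e^{-cM_n}$. Only $\|\mathcal Z\|_F\le M^2$ matters. Taking the vectors in each mode orthonormal describes such a $\mathcal Z$ by $O(M_n/\ell^2)$ polynomially bounded parameters. A net of size $e^{CM_n/\ell}$ therefore suffices.

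For (e), (C) gives $\|\mathcal B\times_nv\|_F^2=(1+o(1))M_n$ uniformly in $v$, which handles the squared terms. A cross term equals $\sum_j\langle E_mB_j,B_jE_n^\top\rangle$, summed over the $O(K^{N-2})$ independent $K_m\times K_n$ sections $B_j$ of $\mathcal B$. As a bilinear form on matrices with zero diagonal, each summand is centered, and its norm is at most $\|B_j\|^2=\tilde O(K)$ w.h.p. After truncation at this level, the matrix Bernstein inequality bounds the norm of the sum by $\tilde O(K^{N/2})=o(M_n)$. □

By (a), every mode-$n$ slice of $\mathcal G$ has sum $(1+o(1))M_n$. By (c), the unfoldings of $\mathcal G$ have full row rank.

### Proof of Lemma 2.1

Rescale so that $|\det U_n|=1$ for each $n$, and put $\mathcal H=U\mathcal G$.

**Step 1: compactness.** We claim that $\|\mathcal H\|_1\le\|\mathcal G\|_1$ alone implies
$$\|U_n\|\le e^{C\ell^3}.\tag{4}$$
Let $\alpha_n(1)\ge\alpha_n(2)\ge\cdots$ be the logarithms of the singular values of $U_n$. They sum to zero. Let $\alpha=\max_n\alpha_n(1)$ and $k=\lceil K/\ell^3\rceil$. The zero sum gives $\alpha_n(k)\ge-2\alpha/\ell^3$. Applying (d) to the top $k$ right singular vectors in each mode gives
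$$\sum_n\alpha_n(k)\le\log\|\mathcal H\|_F\le C\ell.$$
Hence $\alpha_n(k)\le t:=C(\ell+\alpha/\ell^3)$.

The positive $\alpha_n(i)$ thus sum to at most $CKt$, and so do the absolute values of the negative ones. Therefore all but $K/(2N\ell^2)$ of the $\alpha_n(i)$ exceed $-C\ell^2t$. In a mode attaining $\alpha$, contract $\mathcal G$ with the top right singular vector. In the other modes, project out the exceptional singular directions. By (c), the result has Frobenius norm at least $1$. Thus $\alpha\le C\ell^2t\le C\ell^3+C\alpha/\ell$, which proves (4).

**Step 2: the competing core is also typical.** The Kronecker products with $|\det U_n|=1$ that satisfy (4) contain an $M^{-3}$-net, in operator norm, of size $e^{CK^2\ell^3}$. For $L$ in this net define
$$y_L(x)=Lx+M^{-1}\mathbf 1,\qquad\mathcal E_L=\{x\in[0,\ell^2]^M:\ y_L(x)\ge0,\ \|y_L(x)\|_1\le\|x\|_1+2\}.$$
If $L$ is the net point nearest to a competitor, then $\mathcal H\le y_L(\mathcal G)\le\mathcal H+2/M$ entrywise, so $\mathcal G\in\mathcal E_L$. Since $|\det L|=1$, a change of variables in the exponential density gives
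$$P\big(x\in\mathcal E_L,\ y_L(x)\in S\big)\le e^2P(S)\quad\text{for every measurable }S.\tag{5}$$

Let $\nu=K^2\ell^4$. Outside probability $e^{-\nu}$, a tensor $y\sim P$ has three properties:

- at most $\nu$ of its entries exceed $\ell^2$;
- $|\sum_z(y_z-1)|\le C\sqrt{M\nu}$;
- $\|(y-\mathbf 1)\times_nv\|_1\le C(M_n+\nu)$ for all $n$ and all unit $v$.

The first is a union bound, and the others follow from Bernstein's inequality and a $\frac12$-net. By (5), w.h.p. these properties hold for $y_L(\mathcal G)$ whenever $\mathcal G\in\mathcal E_L$. So every competitor satisfies
$$\|\mathcal H\|_1/M=1+\tilde O(K^{1-N/2}),\qquad\sup_{\|v\|=1}\|(\mathcal H-\mathbf 1)\times_nv\|_1=\tilde O(M_n).\tag{6}$$

For a set $J$ of at most $\nu$ indices, let $\mathcal E_{L,J}$ be the part of $\mathcal E_L$ on which $y_L(x)\le\ell^2$ outside $J$. There are at most $e^{C\ell\nu}$ such sets. So w.h.p. every one that contains $\mathcal G$ has probability at least $e^{-\ell^2\nu}$. Each competitor is therefore within $M^{-3}$ of some $L$ for which $P(\mathcal E_{L,J})\ge e^{-\ell^2\nu}$ for some $J$.

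**Step 3: such an $L$ is nearly a permutation.** Let $x\sim P(\cdot\mid\mathcal E_{L,J})$, and let $y$ consist of the coordinates of $y_L(x)$ outside $J$. Both vectors have entries in $[0,\ell^2]$. By (5), both have density at most $e^{2+\ell^2\nu}$ with respect to $P$.

By Talagrand (1996), a law with density at most $e^t$ with respect to a standard Gaussian is within $\sqrt{2t}$ of it in $W_2$. Lift the two densities to Gaussian space and push forward by (3). This shows that the laws of $x$ and $y$ are within $w=\tilde O(K)$ of $P$ in $W_2$.

Let $\Sigma$ be the covariance of $x$, and let $\tilde x=\Sigma^{-1/2}(x-\mathbb Ex)$. In any coupling, $\mathbb E[\tilde x\xi^\top]$ is a contraction, so
$$\mathbb E\|x-\mathbb Ex-\xi\|^2\ge\|\Sigma^{1/2}-I\|_F^2=\mathbb E\|x-\mathbb Ex-\tilde x\|^2.$$
This is the bound of Gelbrich (1990). It gives $\|\Sigma^{1/2}-I\|_F\le w$ and $W_2(\tilde x,\xi)\le2w$. The same holds for the covariance $\Sigma'$ of $y$ and the whitened vector $\tilde y$.

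Let $L'$ be $L$ without the rows in $J$. Then $\tilde y=O\tilde x$, where $O=\Sigma'^{-1/2}L'\Sigma^{1/2}$ has orthonormal rows. We can therefore couple $u=O\xi$ with a vector $\xi'$ of independent centered exponentials so that $\mathbb E\|u-\xi'\|^2\le16w^2$.

Let $\phi(t)=t^2-1$ act coordinatewise, and let $\circ$ be the entrywise product. Since $\mathbb E\xi_1^3=2$,
$$2(O\circ O-O)O^\top=\mathbb E\big[(\phi(u)-\phi(\xi'))u^\top\big]+\mathbb E\big[\phi(\xi')(u-\xi')^\top\big].$$
The variables $u_i$ are orthonormal, and the $\phi(\xi_i')$ are orthogonal with variance $8$. Exponential tails give $\mathbb E\|\phi(u)-\phi(\xi')\|^2\le C\ell^4w^2+1$. By Bessel's inequality, the right side has Frobenius norm $\tilde O(K)$. The kernel of $O$ has dimension $|J|$, and $\|O\circ O-O\|\le2$ because $O\circ O$ is doubly substochastic. Thus $\|O\circ O-O\|_F=\tilde O(K)$.

For any $O$ with orthonormal rows, there is a matrix $\Pi$ whose rows are distinct coordinate vectors and for which
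$$\|O-\Pi\|_F^2\le64\|O\circ O-O\|_F^2.\tag{7}$$
To see this, consider a row $o$. If no entry exceeds $3/4$, then $\sum_jo_j^2(1-o_j)^2\ge1/16$, and any unused coordinate vector will do. If $o_k>3/4$, the sum is at least $(1-o_k^2)/16\ge\|o-e_k\|^2/32$. No column contains two entries above $3/4$.

Since $L'\Sigma^{1/2}=\Sigma'^{1/2}O$, we obtain $\|(L'-\Pi)\Sigma^{1/2}\|_F=\tilde O(K)$. At most $4w^2$ eigenvalues of $\Sigma^{1/2}$ are below $1/2$. In terms of singular values, define
$$\beta(X)=\sum_i\min\{s_i(X)^2,1\}=\min_{X=E+F}\big(\|E\|_F^2+\operatorname{rank}F\big),$$
so that $\beta(X+X')\le2\beta(X)+2\beta(X')$. Completing $\Pi$ to an $M\times M$ permutation matrix, we have shown that
$$\beta(U-\Pi)=\tilde O(K^2).\tag{8}$$

**Step 4: separating the modes.** A perturbation $E$ moves the vector of singular values by at most $\|E\|_F$. A perturbation of rank $r$ changes the number of singular values above any level by at most $r$. So (8) implies that the singular values $s_z=\prod_ns_{z_n}(U_n)$ of $U$ satisfy
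$$\sum_z\min\{(s_z-1)^2,1\}=\tilde O(K^2).\tag{9}$$
Now let $O=\bigotimes_nO_n$ be the orthogonal polar factor of $U$. The left side of (9) is $\beta(U-O)$. Hence $\|O-\Pi\|_F^2\le4\beta(O-\Pi)=\tilde O(K^2)$.

Every unit vector satisfies $1-\sum_jo_j^3\le3\|o-e_k\|^2$ for all $k$. The numbers $\psi_n=K_n^{-1}\sum_{a,b}O_n(a,b)^3\in[-1,1]$ therefore have product at least $1-\tilde O(K^{2-N})$. After negating an even number of the $U_n$, each $\psi_n$ obeys this bound. Then
$$\|O_n\circ O_n-O_n\|_F^2\le2K_n(1-\psi_n)\le\Lambda^2.$$
By (7), permuting rows gives $\|O_n-I\|_F\le\Lambda$.

The mode-$n$ fiber that contributes least to (9) provides $b_n>0$ with $\beta(b_nU_n-O_n)\le\Lambda^2$. By Markov's inequality, there is a $z$ for which $s_z$ and all the $b_ns_{z_n}(U_n)$ equal $1+O(\Lambda/\sqrt K)$. So $\prod_nb_n=1+O(\Lambda/\sqrt K)$, and we may adjust $b_1$ to make the product one. Replacing $U_n$ by $b_nU_n$ gives $\beta(U_n-I)\le\Lambda^2$.

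**Step 5: outlying singular values.** If $N\ge4$, then $\Lambda<1$ and the lemma follows. If $N=3$, write $U_n=I+E_n+F_n$, where $\|E_n\|_F$ and $\operatorname{rank}F_n$ are $\tilde O(1)$. By symmetry it suffices to show that $s=\|U_1\|$ is $\tilde O(1)$. For top singular vectors $u,v$ of $U_1$,
$$\mathcal H\times_1u=s\,U_2(\mathcal G\times_1v)U_3^\top.$$
By (a), the matrix $\mathcal B\times_1v$ has operator norm $\tilde O(\sqrt K)$. Expanding the product gives
$$s^{-1}(\mathcal H-\mathbf 1)\times_1u=\mathcal B\times_1v-Z+R,\qquad\operatorname{rank}Z=\tilde O(1),\quad\|R\|_F=\tilde O(\sqrt K).$$
By (c), the right side has $1$-norm at least $cK^2-\tilde O(K^{3/2})$. By (6), the left side has $1$-norm $\tilde O(K^2)/s$. Hence $s=\tilde O(1)$. □

### Proof of Lemma 2.2

**Step 1: summing over all entries.** We first show that $\|Y(E)\|_1\ge cM|E|$. By (b) and (2), row $(n,a)$ contributes a tensor supported on the slice $z_n=a$, with $1$-norm between $c_2M_n\|E_{n,a}\|$ and $C_2M_n\|E_{n,a}\|$. By the slice bound in (b), the other modes together contribute at most $C_2M_n|E|$ on that slice.

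Call a row *heavy* if its norm exceeds $2C_2|E|/c_2$. Write $E=E^h+F$, where $E^h$ holds the heavy rows. Each entry lies in $N$ slices, so summing over the heavy slices gives
$$N\|Y(E)\|_1\ge\tfrac12c_2M|E^h|.$$
We may thus assume that $|E^h|\le\delta|E|$ for a small constant $\delta$.

The part of $Y(F)$ that comes from the diagonals has squared Frobenius norm
$$\sum_nM_n\|\operatorname{diag}F_n\|^2+M\sum_{m\ne n}t_m(F)t_n(F).$$
Each $t_n(F)$ is within $\delta|E|$ of the common value $t_n(E)$, so each product is at least $-\delta^2|E|^2$. The off-diagonal part is bounded below by (e). By (a), the inner product of the two parts is $\tilde O(\sqrt M)\sum_n\|F_n\|_F^2$, which is negligible. Hence $\|Y(F)\|_F^2\ge cM|E|^2$.

Since $F$ has no heavy rows, (b) gives $\|Y(F)\|_3^3\le CM|E|^3$. By Cauchy–Schwarz,
$$\|Y(F)\|_1\ge\|Y(F)\|_F^4\big/\|Y(F)\|_3^3\ge cM|E|,$$
with $c$ independent of small $\delta$. Subtracting $\|Y(E^h)\|_1\le C_2\delta M|E|$ proves the claim.

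By (a), $\sum_zY_z(E)=-M\sum_nt_n(E)+o(M|E|)$. Since $x_-=(|x|-x)/2$, there is a constant $c_1>0$ with
$$\frac1M\sum_zY_z(E)_-\ge2c_1|E|+\frac12\sum_nt_n(E).\tag{10}$$

**Step 2: decoupling.** Let $\mathcal G'_z=\mathcal G_z-\tau$ outside $T$, and let $\mathcal G'_z$ be a fresh exponential variable on $T$. By memorylessness, $\mathcal G'\sim P$ is independent of $T$. Define $g'$ and $Y'$ from $\mathcal G'$. W.h.p., (10) holds for $Y'$.

The entries of $\mathcal G-\mathcal G'$ are independent and centered, with variance $O(\tau)$ and uniformly exponential tails. W.h.p. each slice $z_n=a$ contains $m\le2pM_n$ points of $T$. For $z$ in this slice, the vectors $g_{n,z}-g'_{n,z}$ are independent and involve only entries outside the slice. Condition on the points of $T$ in the slice. Bernstein's inequality on a $\frac12$-net gives, w.h.p.,
$$\sup_{\|v\|=1}\sum_{z\in T,\,z_n=a}|\langle v,g_{n,z}-g'_{n,z}\rangle|\le C\big(m\sqrt\tau+\sqrt{mK}+K\big).$$
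Since $pM_n\ge C_1K/2$, summing over rows yields
$$\sum_{z\in T}|Y_z(E)-Y'_z(E)|\le C\big(\sqrt\tau+C_1^{-1/2}\big)pM|E|.\tag{11}$$

**Step 3: sampling.** With independent uniform signs $\sigma_z$, put
$$Z=\sup_{|E|\le1}\Big|\sum_{z\in T}Y'_z(E)_--p\sum_zY'_z(E)_-\Big|,$$
$$Z'=\sup_{|E|\le1}\Big|\sum_{z\in T}\sigma_zY'_z(E)\Big|=\max_{n,a}K_n\Big\|\sum_{z\in T,\,z_n=a}\sigma_zg'_{n,z}\Big\|.$$
Apply symmetrization and contraction conditionally on $\mathcal G'$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They give $\mathbb E\Phi(Z)\le\mathbb E\Phi(4Z')$ for every convex nondecreasing $\Phi\ge0$.

Within a slice the summands of $Z'$ are independent. Bernstein's inequality on a $\frac12$-net shows that $Z'\le CuK\sqrt{pM}$ outside probability $e^{-Ku}$, for each $u\ge1$. Take $\Phi(t)=(t-4CK\sqrt{pM})_+$ and apply Markov's inequality. W.h.p.,
$$Z\le CK\sqrt{pM}\le CC_1^{-1/2}pM.$$
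For large $C_1$, this bound, (11), and (10) for $Y'$ prove the lemma. □

### Proof of Theorem 2.3

The following lemma plays the role that the sufficiently scattered condition plays in NMF.

**Lemma A.2.** *For every $\eta>0$ there is $c_0\in(0,\frac12)$ such that, in any dimension, $\mathbb E(1+\langle v,\xi\rangle)_-\le c_0$ implies that $\|v\|\le1-c_0$ or that $\|v-e_b\|\le\eta$ for some $b$.*

*Proof.* Otherwise take a sequence of counterexamples $v^k$ with $c_0\to0$. Their norms are bounded by (2). Order the coordinates by decreasing absolute value. Pass to a subsequence on which $v^k\to w$ coordinatewise and $\|v^k\|^2\to\|w\|^2+\sigma^2\ge1$.

By the Lindeberg theorem, $\langle v^k,\xi\rangle$ converges in law to $\sum_iw_i\xi_i+\sigma g$, with $g$ an independent standard Gaussian. This limit is at least $-1$ almost surely. Each $\xi_i$ has support $[-1,\infty)$, so this forces $\sigma=0$, $w\ge0$ and $\sum_iw_i\le1$. Since $\|w\|\ge1$, we get $w=e_1$ and $v^k\to e_1$ in norm, a contradiction. □

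Fix $\eta=\min\{c_1,1/(4N)\}$ and the corresponding $c_0$. Put $\tau_1=K^{3(2-N)/4}$ and $\tau_2=C_1K^{2-N}$. We work on the event where Lemma A.1 and Lemma 2.1 hold, together with (6), and where Lemma 2.2 holds at both thresholds. By Chernoff's bound, we may also assume at both thresholds that $|T|\le2pM$, and that fixing any two indices leaves $\tilde O(pK^{N-2})$ points of $T$.

Let $\mathscr C$ consist of the normalized cores arising from this event. The claims are unaffected by a common scaling of the core and the tensor, so we continue to work with the exponential core $\mathcal G$.

By (4), the tuples with $|\det U_n|=1$ that give decompositions of volume at most $\operatorname{vol}(\theta)$ form a nonempty compact set. So a minimizer exists. Take any minimizer, put its competitor $U$ in the form given by Lemma 2.1, and let $\mathcal H=U\mathcal G$.

**Step 1: removing the mean.** By (a), every slice of $U\mathcal B$ has mean $\tilde O(K^{1-N/2})$. The tensor $\mathcal H$ is balanced and satisfies (6). So the slice means of the rank-one tensor $U\mathbf 1=\mathcal H-U\mathcal B$, and its overall mean $\bar s$, are all $1+\tilde O(K^{1-N/2})$. A rank-one tensor with mean $\bar s\neq0$ is $\bar s^{\,1-N}$ times the outer product of its vectors of slice means. Hence
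$$U\mathbf 1=\textstyle\bigotimes_nr_n,\qquad\|r_n-\mathbf 1\|_\infty=\tilde O(K^{1-N/2}).$$
Set $V_n=\operatorname{diag}(r_n)^{-1}U_n$. Then
$$V\mathcal G=\mathbf 1+V\mathcal B\ge0,\qquad\|V_n-I\|_F\le\Lambda.\tag{12}$$

Let $D=\sum_nK_n^{-1}\log|\det V_n|$. By the AM–GM inequality, $D\ge-\log\bar s\ge1-\bar s$. Since $\|\mathcal H\|_1\le\|\mathcal G\|_1$,
$$M(\bar s-1)\le\big\langle\mathcal B,\ \textstyle\bigotimes_n\mathbf 1-\bigotimes_nV_n^\top r_n\big\rangle.$$
Write $V-I$ for the tuple $(V_n-I)_n$. We have $\|V_n^\top r_n-\mathbf 1\|\le\Lambda+2K_n|V-I|$ and $\|V_n^\top r_n\|=\tilde O(\sqrt K)$. Telescoping and (a) give
$$D\ge-\tilde O(K^{-N/2})\big(\Lambda+K|V-I|\big)=-o\big(K^{2-N}+|V-I|\big).\tag{13}$$
Both (12) and (13) remain valid after the row swaps and rescalings in the next step, provided that the entries of $r_n$ are swapped as well.

**Step 2: exceptional rows.** Let $v$ be a row of $V_n$. By (a) and (12), the corresponding slice of $V\mathcal B$ differs from $\mathcal B\times_nv$ by $\tilde O(\Lambda K^{N/2-1})=o(\sqrt{M_n})$ in Frobenius norm. The entries of that slice are at least $-1$. So (b) gives $\mathbb E(1+\langle v,\xi\rangle)_-=o(1)$, and Lemma A.2 applies to every row.

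Call row $a$ *good* if it is within $\eta$ of $e_a$, and *bad* otherwise. Whenever a bad row is within $\eta$ of $e_b$ and row $b$ is bad, swap the two. When this process ends, every bad row has norm at most $1-c_0$ or lies within $2\eta$ of a good row. The total number $q$ of bad rows is at most $\Lambda^2$.

Let $\bar V_n$ be $V_n$ with each bad row $a$ replaced by $e_a$. Multiply $V_n$ and $\bar V_n$ by scalars $1+O(\Lambda/\sqrt K)$ with product one, chosen so that $E=\bar V-I$ has $t_1(E)=\dots=t_N(E)$. Then
$$\|E_{n,a}\|\le2\eta,\qquad|E|=\tilde O(K^{1-N/2}),\qquad|V-I|\le|E|+Cq/K.$$
In $V_n$, subtract from each bad row the nearby good row, if there is one, and apply Hadamard's inequality. Since $\log\|e_a+E_{n,a}\|\le E_n(a,a)+\eta\|E_{n,a}\|$, we obtain
$$D\le\sum_nt_n(E)+\eta|E|-\frac{c_0q}{\kappa K}.\tag{14}$$

**Step 3: the small entries.** Expand
$$\bar V\mathcal B=\mathcal B+\sum_n\mathcal B\times_nE_n+\mathcal R,\qquad\mathcal R=\sum_{m<n}\mathcal B\times_mE_m\times_nE_n\times_{n+1}\bar V_{n+1}\cdots\times_N\bar V_N.$$
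By (a), the $(m,n)$ term has Frobenius norm $\|E_{m,a}\|\|E_{n,b}\|\,\tilde O(K^{N/2-1})$ on the section $z_m=a$, $z_n=b$. Cauchy–Schwarz on each section gives
$$\sum_{z\in T}|\mathcal R_z|=\tilde O\big(\sqrt p\,M|E|^2\big),\qquad\|\mathcal R\|_1=\tilde O\big(M|E|^2\big).\tag{15}$$

Suppose that $z\in T$ lies in no slice of a bad row. Then $(\bar V\mathcal B)_z=(V\mathcal B)_z$, and (12) reads
$$0\le\mathcal G_z\Big(1+\sum_nE_n(z_n,z_n)\Big)+Y_z(E)+\mathcal R_z.$$
Hence $Y_z(E)_-\le2\tau+|\mathcal R_z|$.

Now consider the slice of a bad row. Since $\|g_{n,z}\|=\tilde O(\sqrt K)$, the other modes contribute $\tilde O(K^{-1/2})pM|E|$ to the sum of $|Y_z(E)|$ over the points of $T$ in this slice. The corresponding row of $E$ is $O(\Lambda/\sqrt K)e_a$, and it contributes $o(pM/K)$. Since $q=\tilde O(1)$, all such slices together contribute $o(|E|+q/K)\,pM$.

Lemma 2.2 therefore gives
$$c_1|E|+\frac12\sum_nt_n(E)\le4\tau+\tilde O\big(|E|^2/\sqrt\tau\big)+o\big(|E|+q/K\big).$$
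Bound $\sum_nt_n(E)$ from below using (13) and (14), and recall that $\eta\le c_1$. We obtain
$$|E|+q/K\le C\tau+\tilde O\big(|E|^2/\sqrt\tau\big),\qquad\tau\in\{\tau_1,\tau_2\}.$$
For $\tau=\tau_1$ the last term is $o(|E|)$, because $|E|=\tilde O(K^{1-N/2})$. So $|E|\le C\tau_1$. This makes the last term $o(|E|)$ for $\tau=\tau_2$ as well. Consequently
$$|V-I|\le CK^{2-N},\qquad\text{and so}\qquad\sum_a\|V_{n,a}-e_a\|\le CK^{3-N}.\tag{16}$$

**Step 4: recovering the parameters.** By (16), $\|V_n\|_F^2\le K_n+C$, and Hadamard's inequality gives $\log|\det V_n|\le C$. By (13), $D\ge-C/K$, so also $\log|\det V_n|\ge-C$. The singular values of $V_n$ thus satisfy $\sum_i(s_i^2-1-\log s_i^2)\le C$. Every term is nonnegative, so $\|V_n^{-1}\|\le C$.

Since $V_n^{-1}-I=-(V_n-I)V_n^{-1}$ and the columns of $A^{(n)}$ are probability vectors,
$$\|A^{(n)}V_n^{-1}-A^{(n)}\|_1\le\|V_n^{-1}-I\|_1\le C\sqrt K\sum_a\|V_{n,a}-e_a\|\le CK^{7/2-N}.\tag{17}$$
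Up to an overall sign, $A^{(n)}V_n^{-1}$ is the minimizer's factor with its columns permuted and positively rescaled. By (17) the sign is positive. The column sums $\gamma_{n,a}>0$ of this matrix satisfy $\sum_a|\gamma_{n,a}-1|\le CK^{7/2-N}$, and normalizing the columns at most doubles the error in (17). Dividing by $K_n$ gives the bound for the factors.

The corresponding core is $\hat{\mathcal G}_z=(V\mathcal G)_z\prod_n\gamma_{n,z_n}$. It is nonnegative and has the same total as $\mathcal G$. Apply the expansion of Step 3 to $V$ in place of $\bar V$. By (b), (15) and (16),
$$\|V\mathcal G-\mathcal G\|_1=\|V\mathcal B-\mathcal B\|_1\le CK^2.$$
Using $(1-\prod_n\gamma_n)_+\le\sum_n|1-\gamma_n|$ and the slice sums of $\mathcal G$, we get
$$\|\hat{\mathcal G}-\mathcal G\|_1=2\sum_z(\mathcal G_z-\hat{\mathcal G}_z)_+\le2\|V\mathcal G-\mathcal G\|_1+4\sum_{n,a}M_n|1-\gamma_{n,a}|\le CMK^{5/2-N}.$$
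Dividing by $\|\mathcal G\|_1\ge M/2$ proves (i). For (ii), both $\theta$ and $\tilde\theta$ are close to the same minimizer, and the triangle inequality applies. □

### Proof of Theorem 3.2

Let $k=\lfloor K_1/4\rfloor$ and $\rho=c_3K^{2-N}$, where $c_3$ is a small constant. For $\omega\in\{\pm1\}^{k\times k}$, let $E_\omega$ be the $K_1\times K_1$ matrix that vanishes except for the block
$$\frac\rho{\sqrt K}\ \omega\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
in rows $1,\dots,2k$ and columns $2k+1,\dots,4k$. Its rows and columns sum to zero, and $\det(I+E_\omega)=1$.

Put $A_0^{(n)}=\frac12I+\frac1{2K_n}\mathbf 1\mathbf 1^\top$. Take $A^{(n)}=A_0^{(n)}$ for $n\ge2$, and
$$A^{(1)}_\omega=A_0^{(1)}(I+E_\omega)=A_0^{(1)}+\tfrac12E_\omega.$$
These factors are positive, normalized and invertible. By the Varshamov–Gilbert bound (Tsybakov, 2009), there are $2^{k^2/8}$ sign matrices at pairwise Hamming distance at least $k^2/8$. For any two of them,
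$$K_1^{-1}\|A_\omega^{(1)}-A_{\omega'}^{(1)}\|_1\ge c\rho\sqrt K.$$
Permuting columns cannot reduce this, because columns with equal indices are at distance $o(1)$ and all other pairs are at distance at least $1/2$.

With $\mathcal G\sim P$, the observed tensor is a function of $y=\mathcal G\times_1(I+E_\omega)$, and this function does not depend on $\omega$. Each entry of $y$ has the form $y_z=\mathcal G_z+\zeta_z$, where $\zeta_z$ is centered, independent of $\mathcal G_z$, and has variance at most $C\rho^2$. Since $\mathcal G_z\ge0$ has density at most one,
$$\mathbb E(y_z)_-\le\tfrac12\mathbb E\zeta_z^2\le C\rho^2.$$

Let $Q$ be the product law with marginal density $(1+\rho)^{-1}e^{-t_+-t_-/\rho}$. The tensor $y$ has differential entropy $M$, and $\mathbb Ey_z=1$. Therefore
$$\mathrm{KL}\big(\operatorname{law}(y)\,\|\,Q\big)=M\log(1+\rho)+(1+\rho^{-1})\sum_z\mathbb E(y_z)_-\le CM\rho\le Cc_3K^2.$$
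This bounds the mutual information between the observation and an $\omega$ drawn uniformly from the packing. By Fano's inequality, every rule for guessing $\omega$ errs with probability at least
$$1-\frac{Cc_3K^2+\log2}{(k^2/8)\log2},$$
which exceeds $1/2$ when $c_3$ is small. An estimate within half the separation would determine $\omega$. So, for some $\omega$, we have $d(\theta,\hat\theta)\ge cK^{5/2-N}$ with probability at least $1/2$. □
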